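# Rate-optimal Jensen-Shannon feature screening of binary response data when unimportant covariates may depend on the response

Claude

*Autonomous unpublished manuscript*

**Abstract:** Unimportant covariates often inherit some association with the response, so a screening method must rank the important covariates above a nonzero background. We determine, up to constant factors, the smallest gap in Jensen-Shannon divergence that makes this possible. The setting is a binary response with classes of comparable size, $n$ observations, a large number $p$ of covariates with at most $L$ categories, and a background divergence $e_0\le 1/2$. No lower bound on the category probabilities is assumed. One screening index, which does not use $e_0$, has the sure screening and ranking consistency properties at this gap. A matching lower bound holds for every method that retains at most $p^{1-\beta}$ covariates, for fixed $\beta>0$. As a consequence, the optimal error for estimating all $p$ divergences simultaneously is of order $\sqrt{\log p/n}+L/\{n\log(3+L/\log p)\}$, truncated at one. The bound of Jiang and Deng for the plug-in index is of order $L\sqrt{\log(pL)/n}$.

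**Keywords:** ultra-high-dimensional; Jensen-Shannon divergence; sure screening; ranking consistency; minimax rate

**Mathematics Subject Classification:** 62H30, 62C20, 62R07

## 1. Introduction

Feature screening reduces a very large set of covariates by ranking them with a marginal index. Fan and Lv [1] introduced it for linear models, and model-free indexes followed, such as distance correlation [2] and the Kolmogorov filter [3]. For categorical covariates, Huang et al. [4] used Pearson's statistic and Ni and Fang [5] used information gain. Many categories remain an obstacle: the recent analysis of Zhang [6] assumes that their number is bounded.

For a binary response, Jiang and Deng [7] proposed ranking by the Jensen-Shannon (JS) divergence $e_j$ between the two class-conditional distributions of the $j$th covariate. With $L$ categories whose probabilities are bounded below, their Theorem 3.1 states that the plug-in estimate satisfies

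$$\Pr\Big(\max_{j\le p}|\hat e_j-e_j|>cn^{-\tau}\Big)\le 8pL\exp\{-c^2n^{1-2\tau}/(2L^2)\}.\tag{1.1}$$

Sure screening and ranking consistency follow when the important covariates exceed the others by a gap of order $L\sqrt{\log(pL)/n}$. They also point out that unimportant covariates can be associated with the response. We ask which gap is really needed, as a function of the size $e_0$ of that association.

From the standpoint of distribution testing, the two ends of this question have been studied for a single covariate.

- When $e_0=0$ and the error probability is fixed, the problem is closeness testing in Hellinger distance. It was solved by Diakonikolas and Kane [8] and Daskalakis et al. [9]; see [10, 11] for mutual information and independence. Optimal dependence on the error probability was obtained for total variation in [12].
- When $e_0$ is a constant, the problem is close to estimating an entropy or a divergence, where the sample size $L/\log L$ is critical [13–16].

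Between these ends, the closest work is that of Canonne et al. [17]. It treats total variation distance at a fixed error probability, and its bounds match up to a logarithmic factor. Screening requires error probabilities of order $1/p$. Obtaining them by repeating a test multiplies the sample size by $\log p$, which may be a power of $n$.

Our contributions, for classes of comparable size, are as follows.

(1) We construct simultaneous confidence intervals for all $e_j$, with lengths given by an explicit function $\psi$. Ranking by their lower ends gives sure screening and ranking consistency at a gap of order $\psi(e_0)$, without knowledge of $e_0$.

(2) For large $p$ and every $e_0\le1/2$, no method retaining at most $p^{1-\beta}$ covariates works at a gap smaller than a constant times $\min\{1,\psi(e_0)\}$. No logarithmic factor separates the two bounds.

(3) We deduce the optimal replacement for (1.1), and we show that the plug-in index cannot attain the optimal gap in general.

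Several tools are borrowed. Polynomial approximation and moment matching are used as in [14, 15, 20]. Our statistics start from those of Chan et al. [18] and Grassberger [19], and use the generating-function estimates underlying the work of Good and Toulmin [21]. Hiding rare categories behind frequent ones is the lower-bound device of [8, 18]. The additional step here is to match the polynomial degree to the background level and to $\log p$, in both bounds.

Section 2 defines the method and Section 3 states its properties. Section 4 compares rates and Section 5 concludes. All proofs are in the Appendix.

## 2. Feature screening method

### 2.1. Basic assumption

Let $(X_i,Y_i)$, $i\le n$, be independent and identically distributed, with $Y_i\in\{1,2\}$ and $X_i=(x_{i1},\dots,x_{ip})$. We condition on the labels. The class sizes are $n_1,n_2\ge1$, and $m=\min(n_1,n_2)$.

The $j$th covariate takes at most $L_j\ge2$ values, with distribution $G_j=(g_{jl})$ in class 1 and $Q_j=(q_{jl})$ in class 2. A continuous covariate is first sliced at non-random points, such as the normal quantiles used in [7], and everything below refers to the sliced covariate. The covariates may depend on one another arbitrarily.

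Let $D$ be any set of $d_0$ covariates regarded as important, with $1\le d_0<p$. Logarithms are natural unless a base is shown, and $\asymp$ denotes equality up to absolute constant factors.

### 2.2. JS-SIS

For $a,b\ge0$ put

$$f(a,b)=\tfrac12\Big\{a\log_2a+b\log_2b-(a+b)\log_2\tfrac{a+b}2\Big\}.$$

The JS divergence is $e_j=\sum_lf(g_{jl},q_{jl})\in[0,1]$. The method JS-SIS of [7] ranks by the estimate $\hat e_j$ obtained by substituting sample frequencies.

Fix $t\ge1$; our default is $t=3\log p$. For a number of categories $L$, define

$$K=\min(L,n),\qquad \kappa=t+\sqrt{Kt},\qquad \Lambda=\frac{L}{\log(3+L/t)},\qquad \Phi(x)=\sqrt{\frac{L(x+\kappa)}{\log(3+x/\kappa)}},$$

$$\psi(u)=\frac tn+\sqrt{\frac{ut}{n}}+\frac1n\min\{\Phi(nu),\Lambda\}.\tag{2.1}$$

Both $\Phi$ and $\psi$ are nondecreasing. A subscript $j$ means that $L=L_j$.

### 2.3. LJS-SIS

Our index is a lower confidence bound for $e_j$. Put $\nu=m/2$ and draw independent $N_1,N_2\sim\mathrm{Poisson}(\nu)$. Let $A_{jl}$ and $B_{jl}$ count category $l$ of covariate $j$ among the first $N_1$ observations of class 1 and the first $N_2$ of class 2. For counts $A,B$ write $T=A+B$.

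The first family of statistics detects divergence carried by rare categories. Let $\mathcal T_i$ be the Chebyshev polynomials, and set

$$P_k(x)=\frac1k\sum_{i=1}^k\frac{1-\mathcal T_i(x)}{1-x}=\sum_{i=0}^{k-1}p_{ki}x^i .$$

Put $v_k(A,B)=0$ if $T\le1$, and otherwise

$$v_k(A,B)=\{(A-B)^2-T\}\Big\{\frac1{T-1}+\frac1k\sum_{i=0}^{k-1}p_{ki}\Big(\frac{k-i}{2k}\Big)^{T-2}\Big\}.$$

The second statistic corrects the bias of the plug-in estimate. Let $E_1(a)=\int_a^\infty s^{-1}\mathrm e^{-s}ds$. For $k\ge3$, let $\chi_k$ be the continuous function on $[0,1]$ with $\chi_k(\mathrm e^{-a/k})=aE_1(a)$. Take its best uniform polynomial approximation of degree at most $k$, subtract the value of that polynomial at 1, and call the result $R_k(x)=\sum_{i=0}^kr_{ki}x^i$. With $0^0=1$, put

$$\eta_k(A)=A\sum_{i=1}^{A-1}\frac1i-\sum_{i=0}^kr_{ki}\Big(1-\frac ik\Big)^A,\qquad w_k(A,B)=\frac{\eta_k(A)+\eta_k(B)-\eta_k(T)+T\log2}{2\log2}.$$

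Let $k_j=3+\lfloor\frac18\log(3+L_j/t)\rfloor$, and set

$$V_{jk}=\sum_lv_k(A_{jl},B_{jl}),\qquad W_j=\sum_lw_{k_j}(A_{jl},B_{jl}),\qquad W_j^+=\max(W_j,0).$$

For a sufficiently large absolute constant $C_*$, the index is

$$\tilde e_j=\frac1\nu\max\Big\{0,\ \ W_j-C_*\big(\sqrt{tW_j^+}+t+\Lambda_j\big),\ \ \max_{1\le k\le1+\log n}\big(V_{jk}/C_*-24^k\kappa_j\big)\Big\}.\tag{2.2}$$

If $m<6t$, or if $N_r>n_r$ for some $r$, we set every $\tilde e_j=0$. LJS-SIS retains the set $\hat D_d$ of the $d$ covariates with the largest $\tilde e_j$.

## 3. Theoretical properties

We use two conditions. Throughout this section $C_1$ is a constant depending only on $\pi_0$.

**(C1)** $m\ge\pi_0n$ for a constant $\pi_0>0$.

**(C2)** For some $e_0\ge0$, we have $e_j\le e_0$ for $j\notin D$, and $e_j>e_0+C_1\psi_j(e_0)$ for $j\in D$.

If both class probabilities are at least $2\pi_0$, then (C1) fails with probability at most $2\exp(-2\pi_0^2n)$. Condition (C2) involves the numbers of categories of the important covariates only. If $D$ consists of all covariates that depend on $Y$, one may take $e_0=0$.

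### 3.1. Sure screening property

**Theorem 3.1.** *Under (C1), with probability at least $1-6p\mathrm e^{-t}$,*

$$\tilde e_j\le e_j\le\tilde e_j+C_1\psi_j(\tilde e_j)\qquad\text{for all }j\le p.\tag{3.1}$$

*Under (C1) and (C2), $\Pr(D\subseteq\hat D_d)\ge1-6p\mathrm e^{-t}$ for every $d\ge d_0$.*

The randomization can be removed by replacing $\tilde e_j$ with its conditional median given the data. The values of $\tilde e_j$ allowed by (3.1) form an interval, so by Markov's inequality this at most doubles the error bound.

### 3.2. Ranking consistency property

**Theorem 3.2.** *Under (C1), with probability at least $1-6p\mathrm e^{-t}$, all pairs $j,j'$ satisfy*

$$e_j>e_{j'}+C_1\psi_j(e_{j'})\quad\Longrightarrow\quad\tilde e_j>\tilde e_{j'}.$$

*If (C1) and (C2) hold for all large $n$, with $p\ge n$ and $t=3\log p$, then almost surely $\min_{j\in D}\tilde e_j>\max_{j\notin D}\tilde e_j$ for all large $n$.*

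### 3.3. Optimality

**Theorem 3.3.** *For each $\beta\in(0,1)$ there are $c_\beta>0$ and $p_\beta$ with the following property. Let $p\ge p_\beta$, $t=3\log p$, $L\ge2$, $0\le e_0\le1/2$ and $1\le d_0\le d\le p^{1-\beta}$. For any class sizes and any possibly randomized rule $\hat D$ with $|\hat D|\le d$, there are a model with at most $L$ categories per covariate and a set $D$ of size $d_0$ such that*

$$\max_{j\notin D}e_j\le e_0,\qquad\min_{j\in D}e_j\ge e_0+c_\beta\min\{1,\psi(e_0)\},\qquad\Pr(D\subseteq\hat D)\le\tfrac14 .$$

*The covariates in this model are independent given $Y$.*

Thus, under (C1) and in this range, the minimax gap for both sure screening and ranking consistency has order $\min\{1,\psi(e_0)\}$. The next result replaces (1.1).

**Corollary 3.4.** *Let $L_j\le L$ for all $j$, let $t=3\log p$, and put*

$$\varepsilon=\min\Big\{1,\ \sqrt{\frac tn}+\frac{L}{n\log(3+L/t)}\Big\}.$$

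*Under (C1), $\Pr(\max_j|\tilde e_j-e_j|>C\varepsilon)\le6p^{-2}$, where $C$ depends only on $\pi_0$. Conversely, there is an absolute $c>0$ such that, for large $p$, every estimator has maximal error at least $c\varepsilon$ with probability at least $3/4$ in some such model.*

The plug-in index cannot replace (2.2).

**Proposition 3.5.** *Let $L\to\infty$, $L\le n$, $d=o(p)$ and $0<\epsilon=o(L/n)$. There are models with at most $L$ categories, $e_1=\epsilon$ and $e_j=0$ for $j>1$, in which the $d$ covariates with the largest $\hat e_j$ include the first with probability tending to zero.*

By contrast, $\psi(0)=o(L/n)$ whenever $t=o(L)$.

## 4. Comparison of rates

Take $t=3\log p$. If $L\le t$, then $\psi(e_0)\asymp t/n+\sqrt{e_0t/n}$, so the categories cost nothing. For $t\le L\le n$, formula (2.1) has the three regimes in Table 1.

**Table 1.** The order of the gap $\psi(e_0)$ when $t\le L\le n$.

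| Background | Order of $\psi(e_0)$ |
|---|---|
| $ne_0\le\sqrt{Lt}$ | $L^{3/4}t^{1/4}/n$ |
| $\sqrt{Lt}\le ne_0\le\Lambda$ | $\big[Le_0/\{n\log(3+ne_0/\sqrt{Lt})\}\big]^{1/2}$ |
| $ne_0\ge\Lambda$ | $\Lambda/n+\sqrt{e_0t/n}$ |

For example, let $\log p\asymp n^{1/5}$ and $L\asymp n^{4/5}$, where (1.1) gives no information. The optimal gap is of order $n^{-7/20}$ for $e_0=0$, of order $n^{-3/10}/\sqrt{\log n}$ for $e_0=n^{-2/5}$, and of order $n^{-1/5}/\log n$ for $e_0=1/2$. In the middle case, the important divergences must exceed the background by a factor that grows as a power of $n$.

More generally, let $\log p\asymp n^\delta$ and $L\asymp n^\gamma$, and let the gap be $n^{-\tau}$ with $\tau>0$. The bound (1.1) requires $\delta+2\gamma+2\tau<1$. Under (C1), Corollary 3.4 gives consistent ranking at every background level when

$$\delta+2\tau<1\quad\text{and}\quad\gamma+\tau\le1 .$$

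No method can do so if $\delta+2\tau>1$ or $\gamma+\tau>1$.

## 5. Conclusions

For classes of comparable size and backgrounds up to $1/2$, we have determined the order of the gap needed for JS screening, and one index attains it at all these backgrounds. The results are theoretical: the constants, including $C_*$, are not optimized, and we report no numerical study. Very unequal classes, data-dependent slicing and multi-class responses are not covered.

## Appendix

Here $c,C$ denote positive absolute constants that may change from line to line. Write $\lambda=a+b$, $y=(a-b)/\lambda$ and $\Delta(a,b)=(a-b)^2/\lambda$, with $\Delta(0,0)=0$. Then $f(a,b)=\lambda\phi(y)/2$, where

$$\phi(y)=\frac1{\log2}\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)},\qquad\frac{y^2}{2\log2}\le\phi(y)\le y^2 .$$

In particular,

$$\Delta(a,b)/4\le f(a,b)\le\Delta(a,b)/2.\tag{1}$$

Theorem 3.1 rests on three lemmas.

**Lemma 1.** *(i) If $P$ has degree at most $k$, the absolute values of its coefficients sum to at most $3\cdot6^k\max_{[0,1]}|P|$.*

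*(ii) $P_k(x)\asymp\min\{k^2,(1-x)^{-1}\}$ on $[0,1]$, for $k\ge1$.*

*(iii) $\max_{[0,1]}|R_k-\chi_k|\le C/k$, for $k\ge3$.*

*Proof.* (i) In the basis $\mathcal T_i(2x-1)$, the coefficients of $P$ are at most $2\max|P|$ in absolute value. The roots of $\mathcal T_i(2x-1)$ are positive, so its coefficients alternate in sign. Their absolute sum is therefore $\mathcal T_i(3)\le6^i$.

(ii) Put $x=\cos\theta$ with $0<\theta\le\pi/2$. The upper bound follows from $1-\cos i\theta\le\min\{2,i^2(1-\cos\theta)\}$.

If $k\theta\le\pi$, then $1-\cos i\theta\ge2i^2\theta^2/\pi^2$ for $i\le k$, and $1-x\le\theta^2/2$. Hence $P_k(x)\ge ck^2$.

If $k\theta>\pi$, then $\sum_{i=1}^k\cos i\theta\le1/\{2\sin(\theta/2)\}\le\pi/(2\theta)\le k/2$. Hence $P_k(x)\ge1/\{2(1-x)\}$.

(iii) We use the following consequence of [22, Theorems 2.1.1 and 7.2.1]. If $\chi\in C[0,1]\cap C^2(0,1)$ and $k\ge3$, then some polynomial of degree at most $k$ is uniformly within $Ck^{-2}\sup_x x(1-x)|\chi''(x)|$ of $\chi$.

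Let $g(a)=aE_1(a)$. Then $g'=E_1-\mathrm e^{-a}$ and $g''=\mathrm e^{-a}(1-1/a)$. Since $E_1(a)\le\mathrm e^{-a}/a$, both are at most $\mathrm e^{-a}(1+1/a)$ in absolute value. At $x=\mathrm e^{-a/k}$ we have $\chi_k''=(k^2g''+kg')/x^2$ and $(1-x)/x\le(a/k)\mathrm e^{a/k}$. Therefore

$$x(1-x)|\chi_k''(x)|\le2k(1+a)\mathrm e^{-a/2}\le4k .$$

Since $\chi_k(1)=0$, subtracting the value at 1 at most doubles the error. ∎

**Lemma 2.** *Let $A,B$ be independent Poisson variables with means $a,b$. Then $v_k(0,0)=w_k(0,0)=0$, and*

$$Ev_k(A,B)\asymp(a-b)^2\min(k,1/\lambda),\qquad|v_k(A,B)-\Delta(A,B)|\le C12^k\qquad(k\ge1),$$

$$|Ew_k(A,B)-f(a,b)|\le C/k,\qquad|w_k(A,B)-f(A,B)|\le C6^k\qquad(k\ge3).$$

*Proof.* Let $U=(A-B)^2-T=A(A-1)+B(B-1)-2AB$. For $0<z\le1$,

$$E[Uz^{T-2}]=(a-b)^2\mathrm e^{-(1-z)\lambda}.$$

Since $1/(T-1)=\int_0^1z^{T-2}dz$ for $T\ge2$, and $U=0$ for $T\le1$,

$$Ev_k=(a-b)^2\Big\{\frac{1-\mathrm e^{-\lambda}}\lambda+\frac{\mathrm e^{-\lambda/2}}kP_k(\mathrm e^{-\lambda/(2k)})\Big\}.$$

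For $\lambda\le1$, the first term in braces is at most 1, and the second is of order $\min(k,1/\lambda)$ by Lemma 1(ii). For $\lambda>1$, the first is of order $1/\lambda$, and the second lies in $[0,C\mathrm e^{-\lambda/2}]$. This gives the mean of $v_k$.

For $T\ge2$ we have $|U/(T-1)-\Delta(A,B)|\le2$ and $|U|2^{2-T}\le3$. Lemma 1(i) and (ii) give $k^{-1}\sum_i|p_{ki}|\le Ck6^k\le C12^k$. This proves the pointwise bound for $v_k$, the case $T\le1$ being immediate.

Let $H_A=\sum_{i=1}^A1/i=\int_0^1\{1-(1-s)^A\}s^{-1}ds$, and let $\gamma_E$ be Euler's constant. Then

$$E[AH_{A-1}]=aEH_A=a\int_0^1\frac{1-\mathrm e^{-sa}}s\,ds=a\log a+\gamma_Ea+aE_1(a).$$

Also $E(1-i/k)^A=\mathrm e^{-ia/k}$. By Lemma 1(iii),

$$|E\eta_k(A)-a\log a-\gamma_Ea|\le C/k.$$

Pointwise, $|AH_{A-1}-A\log A-\gamma_EA|\le1$. Since $0\le\chi_k\le1$, Lemma 1(i) and (iii) give $\sum_i|r_{ki}|\le C6^k$.

Apply these bounds to $A$, $B$ and $T$. The terms containing $\gamma_E$ cancel, which proves both claims on $w_k$. Finally, $\eta_k(0)=-R_k(1)=0$. ∎

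**Lemma 3.** *Let $A_l,B_l$, $l\le L$, be independent Poisson variables with means $a_l,b_l$, where $\lambda_l=a_l+b_l$ and $\sum_l\lambda_l\le n$. Put $\Delta^+=\sum_{l:\lambda_l>1}\Delta(a_l,b_l)$. Suppose that $F(0,0)=0$ and $|F-F_0|\le M$, where $M\ge1$ and $F_0$ is $f$ or $\Delta$. Then, for $u>0$, with probability at least $1-2\mathrm e^{-u}$,*

$$\Big|\sum_l\{F(A_l,B_l)-EF(A_l,B_l)\}\Big|\le C\big\{\sqrt{u\Delta^+}+M(\sqrt{uK}+u)\big\}.$$

*Proof.* We bound the moment generating function of one summand for $|s|\le c/M$, and omit $l$.

Suppose first that $\lambda\le1$. Since $|F|\le2MT$,

$$\log E\mathrm e^{s(F-EF)}\le s^2E[F^2\mathrm e^{|sF|}]\le Cs^2M^2\lambda .$$

Now let $\lambda>1$. The function $\sqrt{F_0(a,b)}$ is Lipschitz in $(\sqrt a,\sqrt b)$. Indeed, in polar coordinates $(\rho,\theta)$ for that pair, it equals $\rho|y|$ or $\rho\sqrt{\phi(y)/2}$, with $y=\cos2\theta$. The first angular factor is Lipschitz in $\theta$. So is the second, because

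$$\Big|\frac{d}{d\theta}\phi(y)\Big|=\frac{2\sqrt{1-y^2}\,|\operatorname{artanh}y|}{\log2}\le\frac{2|y|}{\log 2}\le C\sqrt{\phi(y)} .$$

Let $Z^2=(\sqrt A-\sqrt a)^2+(\sqrt B-\sqrt b)^2$ with $Z\ge0$. The Poisson Chernoff bound and the inequality $r\log(r/a)-r+a\ge(\sqrt r-\sqrt a)^2$ give

$$\Pr(|\sqrt A-\sqrt a|\ge z)\le2\mathrm e^{-z^2}.$$

Hence $E\mathrm e^{Z^2/2}\le9$. Put $h^2=F_0(a,b)\le\Delta(a,b)$, with $h\ge0$. The Lipschitz property gives

$$|F-EF|\le\Omega:=C\{h(1+Z)+M(1+Z^2)\}.$$

For $|s|\le c/M$ we have $|s|\Omega\le Cs^2h^2+(1+Z^2)/4$. Consequently

$$E\mathrm e^{s(F-EF)}\le1+s^2E[\Omega^2\mathrm e^{|s|\Omega}]\le1+Cs^2(h^2+M^2)\mathrm e^{Cs^2h^2}\le\exp\{Cs^2(h^2+M^2)\}.$$

Since $\sum_l\min(1,\lambda_l)\le K$, the logarithm of the moment generating function of the whole sum is at most $Cs^2(\Delta^++M^2K)$ for $|s|\le c/M$. Chernoff's bound completes the proof. ∎

**Proof of Theorem 3.1.** If $m<6t$, then $\psi_j(0)\ge t/n\ge\pi_0/6$, and (3.1) is trivial. So let $m\ge6t$.

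Extend each class sample to an infinite independent sequence. The event that $N_r>n_r$ for some $r$ has probability at most $2\mathrm e^{-m/6}\le2\mathrm e^{-t}$. It therefore suffices to analyze (2.2) for the extended sequences, with failure probability at most $4\mathrm e^{-t}$ per covariate.

Fix $j$ and omit it. The counts are independent Poisson variables with means $a_l=\nu g_l$ and $b_l=\nu q_l$. Put

$$x=\nu e_j,\qquad z=\nu\tilde e_j,\qquad\Delta_l=\Delta(a_l,b_l).$$

By (1), $\sum_l\Delta_l\asymp x$.

*Step 1: the statistics $V_k$.* Let $\mu_k=EV_k$. By Lemma 2, $c\Delta^+\le\mu_k\le Cx$. Since $\Delta_l\le|a_l-b_l|$, Lemma 2 also gives $\mu_k\ge c\sum_l\min(\Delta_l,k\Delta_l^2)$.

Either the categories with $\Delta_l\ge1/k$ carry half of $\sum_l\Delta_l$, or the remaining ones do. Using the Cauchy–Schwarz inequality in the second case, we obtain $\mu_k\ge c\min(x,kx^2/L)$.

Apply Lemma 3 with $M=C12^k$ and $u=t+k\le2kt$, for every $k\ge1$. With probability at least $1-2\mathrm e^{-t}$, we have $|V_k-\mu_k|\le\mu_k/2+C24^k\kappa$ for all $k$. Hence

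$$c\min(x,kx^2/L)-C24^k\kappa\le V_k\le Cx+C24^k\kappa.\tag{2}$$

*Step 2: the statistic $W$.* The choice of $k_j$ gives $L/k_j\le C\Lambda$ and $6^{k_j}\le C(3+L/t)^{1/4}$. Thus

$$6^{k_j}(\sqrt{Kt}+t)\le Ct(3+L/t)^{3/4}\le C(t+\Lambda).$$

By Lemmas 2 and 3, with probability at least $1-2\mathrm e^{-t}$,

$$|W-x|\le C(\sqrt{xt}+t+\Lambda).\tag{3}$$

This implies $x\le2W^++C(t+\Lambda)$ and $W^+\le2x+C(t+\Lambda)$. Therefore

$$\sqrt{xt}+t+\Lambda\asymp\sqrt{tW^+}+t+\Lambda .\tag{4}$$

*Step 3: combining the bounds.* Work on the event where (2) and (3) hold. If $C_*$ is large enough, (2)–(4) show that every entry of the maximum in (2.2) is at most $x$. So $0\le z\le x$.

The second entry gives $x-z\le C(\sqrt{xt}+t+\Lambda)$. Since $\sqrt{xt}\le\sqrt{zt}+\sqrt{(x-z)t}$, it follows that

$$x-z\le C(\sqrt{zt}+t+\Lambda).\tag{5}$$

Next take $k=1+\lfloor\log_{24}(1+z/\kappa)\rfloor$, which is at most $1+\log n$. Write $\ell=\log(3+z/\kappa)$. Then $24^k\kappa\le24(z+\kappa)$ and $k\ge c\ell$. The third entry of (2.2) and the lower bound in (2) give $\min(x,kx^2/L)\le C(z+\kappa)$. Thus

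$$x\le C(z+\kappa)+C\Phi(z).\tag{6}$$

Suppose that $\Phi(z)<\Lambda$, and write $\ell_*=\log(3+L/t)\ge1$. Then $(1+z/\kappa)/\ell<L/\kappa\le L/t$. Since $\ell\le\sqrt{3+z/\kappa}$, this gives $\sqrt{3+z/\kappa}\le3L/t$, and so $\ell\le4\ell_*$. Therefore

$$\frac{z+\kappa}{\Phi(z)}=\frac{\Phi(z)\,\ell}{L}<\frac{\ell}{\ell_*}\le4 .$$

In this case (6) gives $x\le C\Phi(z)$. If instead $\Phi(z)\ge\Lambda$, we use (5). In both cases

$$x-z\le C\big[t+\sqrt{zt}+\min\{\Phi(z),\Lambda\}\big].$$

Divide by $\nu\ge\pi_0n/2$, and use $z\le n\tilde e_j$ and monotonicity. A union bound over $j$ proves (3.1).

Finally, assume (3.1) and (C2), and let $j\in D$. If $\tilde e_j\le e_0$, then $e_j\le e_0+C_1\psi_j(e_0)$, contrary to (C2). Hence $\tilde e_j>e_0\ge\tilde e_{j'}$ for all $j'\notin D$, and $D\subseteq\hat D_d$. ∎

**Proof of Theorem 3.2.** On the event (3.1), $\tilde e_j\le\tilde e_{j'}$ implies $\tilde e_j\le e_{j'}$. By monotonicity, $e_j\le e_{j'}+C_1\psi_j(e_{j'})$. This is the contrapositive of the first claim. The second follows from the Borel–Cantelli lemma, since $6p\mathrm e^{-t}\le6n^{-2}$. ∎

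Theorem 3.3 needs two further lemmas.

**Lemma 4.** *Let $k\ge0$ be an integer and let $0<\alpha\le1/\{200(k+1)\}$. There is a finitely supported signed measure $\sigma=\sigma^+-\sigma^-$ on $(0,\infty)$ such that:*

*(i) $\sigma(\{\alpha\})=1$, $\int d|\sigma|\le2$ and $\int\lambda\,d|\sigma|\le3\alpha$;*

*(ii) $\sigma^-$ vanishes outside $[0,k]$, and $\int\lambda\,d\sigma^-\le400k\alpha^2$;*

*(iii) the numbers $m_i=\int\mathrm e^{-\lambda}\lambda^i/i!\,d\sigma$ satisfy $\sum_{i\ge2}2^i|m_i|\le45\alpha^2\mathrm e^{-k}$.*

*Proof.* For any finitely supported $\sigma$, expanding $\mathrm e^{-\lambda}$ gives

$$\sum_{i\ge2}2^i|m_i|\le\sum_{r\ge2}\frac{3^r}{r!}\Big|\int\lambda^rd\sigma\Big|.\tag{7}$$

For $k=0$, the point mass $\sigma=\delta_\alpha$ therefore has all the required properties.

For $k\ge1$, take the nodes

$$z_i=\frac1{100k}+\frac k{200}\Big(1-\cos\frac{i\pi}k\Big),\qquad0\le i\le k,$$

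which lie in $[1/(100k),k/50]$. Let $\ell_i$ be their Lagrange basis. Since $\alpha<z_0$, the sign of $\ell_i(\alpha)$ is $(-1)^i$. The polynomial $\mathcal T_k(1-200(z-z_0)/k)$ equals $(-1)^i$ at $z_i$. Evaluating it at $\alpha$ gives

$$\sum_i|\ell_i(\alpha)|\le\mathcal T_k(1+2/k^2)\le\cosh2<4 .$$

Define

$$\sigma=\delta_\alpha-\alpha^2\sum_i\ell_i(\alpha)z_i^{-2}\delta_{z_i}.$$

Parts (i) and (ii) follow from $z_i\ge1/(100k)$ and the last inequality.

Interpolation is exact up to degree $k$, so $\int\lambda^rd\sigma=0$ for $2\le r\le k+2$. For larger $r$ we have $|\int\lambda^rd\sigma|\le5\alpha^2(k/50)^{r-2}$. Hence the right side of (7) is at most

$$45\alpha^2\sum_{i>k}\frac{(3k/50)^i}{i!}\le45\alpha^2\sum_{i>k}(3\mathrm e/50)^i\le45\alpha^2\mathrm e^{-k}.\qquad∎$$

**Lemma 5.** *Let $j^*$ be uniform on $p'$ indices. Given $j^*$, let the data at different indices be independent, with law $\mathsf P_1$ at $j^*$ and $\mathsf P_0$ elsewhere. Every rule with $|\hat D|\le d$ satisfies*

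$$\Pr(j^*\in\hat D)\le\big[\{1+\chi^2(\mathsf P_1\|\mathsf P_0)\}\,d/p'\big]^{1/2}.$$

*Proof.* Let $s_j$ be the probability that $j\in\hat D$ when all the data have law $\mathsf P_0$. Then $\sum_js_j\le d$. By the Cauchy–Schwarz inequality, $\Pr(j\in\hat D\mid j^*=j)\le\{(1+\chi^2)s_j\}^{1/2}$. Average over $j$ and use concavity. ∎

**Proof of Theorem 3.3.** Let $d_0-1$ important covariates equal $Y$, so that their divergence is 1. Place the last important covariate $j^*$ uniformly among the other $p'=p-d_0+1$ positions. For large $p$ we have $d/p'\le2p^{-\beta}$. Thus Lemma 5 bounds the probability of retaining $j^*$ by $0.1$ whenever

$$1+\chi^2(\mathsf P_1\|\mathsf P_0)\le p^{\beta/2}.\tag{8}$$

Write $\psi(e_0)=\psi^{(1)}+\psi^{(2)}$, where $\psi^{(1)}=t/n+\sqrt{e_0t/n}$. It suffices to obtain a gap of order $\min(1,\psi^{(i)})$ for each $i$ separately. Choose $c_1\le10^{-6}$ small in terms of $\beta$, and then $C_0$ large in terms of $c_1$.

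*Step 1: the term $\psi^{(1)}$.* The pair $G=(\frac{1+h}2,\frac{1-h}2)$, $Q=(\frac{1-h}2,\frac{1+h}2)$ has divergence $\phi(h)$. Choose $h_0\ge0$ with $\phi(h_0)=e_0$; then $e_0\le h_0^2\le\log2$.

Use $h_0$ for the unimportant covariates and $h_0+\zeta$ for $j^*$, where $\zeta=c_1\min(1,\sqrt{t/n})$. The power series of $\phi$ shows that the gap is at least

$$\zeta h_0+\zeta^2/2\ge\tfrac12c_1^2\min(1,\psi^{(1)}).$$

The $\chi^2$ divergence for one observation is $\zeta^2/(1-h_0^2)\le4\zeta^2$. Hence $1+\chi^2\le\exp(4c_1^2t)$ for the whole sample, and (8) holds.

If $K<C_0t$, then either $\psi^{(2)}\le L/n\le C_0\psi^{(1)}$ or $\psi^{(1)}\ge1/C_0$, and the proof is finished. Assume from now on that $K\ge C_0t$.

*Step 2: parameters for $\psi^{(2)}$.* Put

$$x=\min(ne_0,L),\qquad w=x+\kappa,\qquad k=\lfloor\log(w/\kappa)\rfloor,$$

$$\alpha=c_1\min\Big\{\sqrt{\frac w{L(k+1)}},\ \frac1{k+1},\ \frac nL\Big\}.$$

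We have $k+1\le2\log(3+x/\kappa)\le2\log(3+L/t)$. Since $\Phi(L)\ge\Lambda$, we also have $\Phi(x)\ge\min\{\Phi(ne_0),\Lambda\}$. Therefore

$$L\alpha/n\ge\tfrac12c_1\min(1,\psi^{(2)}).\tag{9}$$

Next, $w\le3K$ gives $L\alpha\ge c_1w/\{3(k+1)\}$. Moreover $w\ge\mathrm e^k\kappa\ge k(k+1)\sqrt{C_0}\,t$. Together these yield

$$kt\le\frac{w}{(k+1)\sqrt{C_0}}\le\frac{3L\alpha}{c_1\sqrt{C_0}}.\tag{10}$$

*Step 3: the priors.* Take $\sigma$ from Lemma 4 and put $\omega=K/(2L)$. Form $L'=\lfloor(L-3)/2\rfloor\ge L/3$ blocks, each with two categories labelled $\pm$.

A block has parameters $\lambda\ge0$ and $y\in\{-1,0,1\}$. Its categories have Poisson intensities $\lambda(1\pm y)/4$ in class 1 and $\lambda(1\mp y)/4$ in class 2. Call the block *pure* if $y$ is a uniform random sign, and *mixed* if $y=0$.

For covariate $j^*$, draw the blocks independently from the following mixture:

- a pure block, with $\lambda$ drawn from the sub-probability measure $\sigma^+/4$;
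- a mixed block, with $\lambda$ drawn from $\sigma^-/4$;
- with probability $\omega$, a mixed block with $\lambda$ standard exponential;
- with the remaining probability, $\lambda=0$.

For each unimportant covariate do the same, independently, with $\sigma^+$ and $\sigma^-$ interchanged. Give every one of these covariates one more category, of intensity $2n$ in each class.

Let $G$ and $Q$ be the normalized intensities. Summing over blocks, put $S=\sum\lambda$ and $J=\sum\lambda|y|$. Each class has total intensity $2n+S/2$, and the JS divergence equals

$$J/(4n+S).\tag{11}$$

*Step 4: the $\chi^2$ bound.* Suppose that the Poisson counts are observed, and let $\mathsf P_1,\mathsf P_0$ be their laws averaged over the two priors.

A block contains $T\sim\mathrm{Poisson}(\lambda)$ observations. Code the classes as $\pm1$, and record for each observation the product of its class sign and its category sign. The number $T$ and these products are sufficient for $(\lambda,y)$.

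Given $T=i$, the products are independent uniform signs in a mixed block, and all equal one uniform sign in a pure block. These two laws coincide for $i\le1$. For $i\ge2$, the $\chi^2$ divergence of the pure law from the mixed law is at most $2^{i-1}$.

On $\{T=i\}$, the two block laws differ by $m_i/4$ times the difference of the pure and mixed laws. The exponential component makes the unimportant block law at least $\omega2^{-i-1}$ times the mixed law there. By Lemma 4(iii), the $\chi^2$ divergence for one block is at most

$$\frac1\omega\sum_{i\ge2}4^im_i^2\le\frac{45^2\alpha^4\mathrm e^{-2k}}\omega .$$

Now use $\alpha^2\le c_1^2w/L$, $w\le\mathrm e^{k+1}\kappa$ and $\kappa^2\le4Kt$. By independence of the blocks,

$$\log\{1+\chi^2(\mathsf P_1\|\mathsf P_0)\}\le\frac{CL^2\alpha^4\mathrm e^{-2k}}K\le Cc_1^4t .$$

Thus (8) holds.

*Step 5: the divergences.* Put $J_0=100L\alpha^2k+kt$. If $k=0$, then $J=0=J_0$ for every unimportant covariate.

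If $k\ge1$, Lemma 4(ii) shows that its $J$ is a sum of independent variables in $[0,k]$, with $EJ\le50L\alpha^2k$. Since $E\mathrm e^{J/k}\le\mathrm e^{2EJ/k}$, we get $\Pr(J>J_0)\le\mathrm e^{-t}$.

By (11), with probability at least $1-p^{-2}$, all unimportant divergences are at most $e_0':=J_0/(4n)$.

We claim that $e_0'\le e_0$. This is clear for $k=0$. For $k\ge1$ we have $w\le2x$, so (10) gives

$$J_0\le(100c_1^2+C_0^{-1/2})w\le x\le ne_0.$$

For $j^*$, the number of pure blocks with $\lambda=\alpha$ is $\mathrm{Binomial}(L',1/4)$. Since $L\ge C_0$, we have $J\ge L\alpha/20$ with probability at least $0.99$. Also $ES\le L\alpha+K/2\le n$, so $S\le100n$ with probability at least $0.99$. On both events, (11) is at least

$$e_1':=\frac{L\alpha}{2100n}.$$

Finally, $\alpha k\le c_1$ and (10) give $J_0\le L\alpha/1050$. Hence $e_0'\le e_1'/2$.

*Step 6: raising the background to $e_0$.* Choose $u\in[0,e_0]$ with $u+(1-u)e_0'=e_0$. Independently replace each entry of these $p'$ covariates, with probability $u$, by a new category specific to its class. At most $2L'+3\le L$ categories are used.

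By homogeneity of $f$, a divergence $e$ becomes $u+(1-u)e$. The unimportant divergences are now at most $e_0$, and that of $j^*$ is at least

$$e_0+(1-u)(e_1'-e_0')\ge e_0+e_1'/4 .$$

By (9), this is the required gap. All these inequalities hold together with prior probability at least $0.95$.

*Step 7: fixed sample sizes.* Generate each Poisson sample as an initial segment, of Poisson length, of an infinite independent sequence from $G$ or $Q$. Each length has mean at least $2n$. So all lengths are at least $n$, except with probability at most $2p\mathrm e^{-n/4}\le2p^{-2}$.

On that event, the rule $\hat D$ can be run from the Poisson data by keeping the first $n_r$ entries in class $r$ and applying Step 6. By Lemma 5 and (8), it retains $j^*$ with average probability at most $0.1+2p^{-2}\le0.15$. Hence some model that satisfies the inequalities of Step 6 has $\Pr(D\subseteq\hat D)\le0.15/0.95<1/4$. ∎

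**Proof of Corollary 3.4.** On the event (3.1) we have $0\le e_j-\tilde e_j\le1$. Also $\psi_j(\tilde e_j)\le t/n+\sqrt{t/n}+\Lambda/n$, because $\Lambda$ increases with $L$. This gives the upper bound.

For the converse, we first check that $\min\{1,\psi(1/2)\}\ge c\varepsilon$. If $L\le n$, then $\Phi(n/2)\ge\Phi(L/2)\ge\Lambda/2$. If $L>n$, then $\Phi(n/2)\ge\sqrt{\Lambda n/2}\ge\min(\Lambda,n)/2$. The claim follows from (2.1).

Now apply Theorem 3.3 with $e_0=\beta=1/2$ and $d=d_0=1$ to the rule that selects the largest estimate. That rule succeeds whenever the maximal error is less than half the gap. ∎

**Proof of Proposition 3.5.** Give the first covariate the distributions $G=(\epsilon,0,1-\epsilon)$ and $Q=(0,\epsilon,1-\epsilon)$, so that $e_1=\epsilon$. By (1), $f(a,b)\le|a-b|/2$. Hence $\hat e_1$ is at most the sum of the sample frequencies of category 1 in class 1 and category 2 in class 2. Thus $E\hat e_1\le2\epsilon$, and $\Pr\{\hat e_1\ge L/(8n)\}\to0$.

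Let every other covariate be independent of $Y$, with $L-1$ categories of probability $1/n$ and one category carrying the remaining mass. Let $N$ count those of the first $L-1$ categories that are observed exactly once. Each contributes at least $1/(2n)$ to $\hat e_j$.

We have $EN\ge(L-1)/\mathrm e$. Two of the indicators in $N$ have covariance

$$(1-1/n)(1-2/n)^{n-2}-(1-1/n)^{2n-2}=O(1/n),$$

so $\operatorname{Var}N=O(L)$. Chebyshev's inequality gives $\Pr\{\hat e_j<L/(8n)\}\le\Pr(N<L/4)=O(1/L)$.

By Markov's inequality, with probability tending to one, at least $(p-1)/2\ge d$ of these covariates rank above the first. ∎
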